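\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\SN}{\mathbf{S}_N}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\tsym}{t_{\mathsf{mix}}^{\mathsf{sym}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Mixing times for spiked matrix models by a Euclidean lift]{Mixing times of spiked Langevin dynamics \\ by a Euclidean lift}
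\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheissari, Grant and Yu found the order of the mixing time of spherical Langevin dynamics for a Wigner matrix with a spike of large constant strength $\theta$. At inverse temperature $\alpha/\theta$, it is logarithmic in the dimension if $\alpha<1$. If $\alpha>1$, it is exponential from the worst initialization and logarithmic from symmetric ones. We give a short proof of this theorem, and of their formula for the exponential rate. The dynamics is the radial projection of a diffusion in $\R^N$ with linear drift, and both fast mixing statements come from one second moment identity for two copies of that diffusion driven by the same noise. The proof works for every $\theta>1$, and it gives the leading constant of the mixing time at high temperatures.
\end{abstract}

\maketitle

\section{Introduction}

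The spiked Wigner model asks for the recovery of a vector $v$ on the sphere $\SN=\{x\in\R^N:|x|^2=N\}$ from the matrix
\begin{equation}\label{eq:model}
M=G+\frac{\theta}{N}vv^T,
\end{equation}
where $G$ is symmetric noise. When $\theta>1$, one eigenvalue of $M$ separates from the bulk and its eigenvector correlates with $v$ \cite{BBP,BGN,CDF}. A natural local search for this eigenvector is the Langevin dynamics on $\SN$ at inverse temperature $\beta$,
\begin{equation}\label{eq:langevin}
dX_t=\nabla_{\Sp}H(X_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad H(x)=\tfrac12\langle x,Mx\rangle .
\end{equation}
Here $\nabla_\Sp$ and $B_t$ are the gradient and the Brownian motion of the sphere. The stationary law is the Gibbs measure $\pi(dx)\propto e^{\beta H(x)}dx$, where $dx$ is the uniform probability measure.

On bounded time intervals, dynamics of this kind are described by mean field equations; see \cite{BDG,CD} without the spike and \cite{LSS} with it. Chen, Giapitzakis and Shen \cite{CGS} recently followed a discretized version with a soft constraint over longer times. They proved recovery in $O(\log N)$ steps at low temperatures for all $\theta>1$. These results track observables such as the overlap with $v$.

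Convergence in total variation was established by Gheissari, Grant and Yu \cite{GGY}, whose paper is the closest to this one. For large $\theta$, they showed that the mixing time jumps from logarithmic to exponential at $\beta=1/\theta$, and that a symmetric initialization removes the slowdown. Related results for Glauber dynamics appear in \cite{BCR,LLP,PS}.

Our purpose is to give a simpler proof of the results of \cite{GGY}. The argument there combines SDE comparison and excursion estimates, a log-Sobolev inequality for a modified Hamiltonian on a cap, a heat kernel bound, Buser's inequality on a warped product, and steepest descent. We replace these by second moment computations. Besides basic stochastic calculus, we quote only the limiting spectrum of $M$ and the reverse Poincar\'e inequality for diffusion semigroups.

\subsection{Main results}

Let $G$ be a GOE matrix with off-diagonal variance $1/N$, and let $v$ be uniform on $\SN$ and independent of $G$. We use coordinates in an orthonormal eigenbasis $e_1,\dots,e_N$ of $M$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Set
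\[
m(x)=x_1/\sqrt N,\qquad \bar x=(-x_1,x_2,\dots,x_N).
\]
Call a measure \emph{symmetric} if it is invariant under $x\mapsto\bar x$. Since $H(\bar x)=H(x)$, the measure $\pi$ is symmetric and the dynamics commutes with this reflection.

\begin{definition}
Write $P^t_\mu$ for the law of $X_t$ when $X_0\sim\mu$, and $P^t_x$ when $X_0=x$. Define
\[
\tmix=\inf\Big\{t:\sup_{x\in\SN}\dtv(P_x^t,\pi)\le\tfrac14\Big\},\qquad
\tsym=\inf\Big\{t:\sup_{\mu\text{ symmetric}}\dtv(P_\mu^t,\pi)\le\tfrac14\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\theta>1$ and $\alpha>0$, and let $\beta=\alpha/\theta$. Almost surely the following hold for all large $N$, with implicit constants that depend only on $\alpha$ and $\theta$.
\begin{enumerate}
\item For $\alpha<1$ we have $\tmix=\Theta(\log N)$. More precisely,
\[
\lim_{N\to\infty}\frac{\tmix}{\log N}=\frac{1}{2(\beta+\beta^{-1}-\theta-\theta^{-1})}.
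\]
\item For $\alpha>1$ we have $\tsym=\Theta(\log N)$ and $\tmix=\exp(\Theta(N))$.
\end{enumerate}
\end{theorem}

The proof of the last assertion also identifies the exponent.

\begin{theorem}\label{thm:rate}
Fix $\theta>1$ and $\alpha>1$, and let $\beta=\alpha/\theta$. Almost surely, $\frac1N\log\tmix$ converges to
\begin{equation}\label{eq:Delta}
\Delta_{\alpha,\theta}=\frac12\int_{\max\{1,1/\beta\}}^{\theta}\Big(\beta-\frac1r\Big)\Big(1-\frac1{r^2}\Big)\,dr>0 .
\end{equation}
\end{theorem}

Evaluating the integral gives the expression in \cite{GGY}:
\[
\Delta_{\alpha,\theta}=
\begin{cases}
\frac\alpha2-\frac{(\alpha-1)^2}{4\theta^2}-\frac12\log\alpha-\frac12, & 1<\alpha\le\theta,\\[3pt]
\frac\alpha2\big(1-\frac1\theta\big)^2-\frac12\log\theta-\frac1{4\theta^2}+\frac14, & \alpha>\theta .
\end{cases}
\]
Lemma~\ref{lem:barrier} shows that this number is the free energy cost of the equator $\{m=0\}$.

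\begin{remark}
Apart from the limit in item (1), these are Theorems 1.2 and 1.3 of \cite{GGY}. There, fast mixing at high temperatures requires $\alpha<\theta^2/(\theta+1)^2$. Fast symmetric mixing and the exact rate require $\alpha>\theta^2(\theta+1)^2/(\theta-1)^4$; see \cite[Lemmas 6.1 and D.1]{GGY}. The first condition also admits some $\theta\le1$, with $\beta<1/4$. Our argument covers this case too. If $\theta\le1$, then $\lambda_1\to2$, and the proof of item (1) applies to every $\beta<1$, with $2$ in place of $\theta+\theta^{-1}$.
\end{remark}

\begin{remark}
We use only one fact about the disorder \cite{BGN,CDF}. For $\theta>1$, almost surely,
\begin{equation}\label{eq:spectrum}
\frac1N\sum_{i}\delta_{\lambda_i}\Rightarrow\mu_{\rm sc},\qquad \lambda_1\to\theta+\theta^{-1},\qquad\lambda_2\to2,\qquad\lambda_N\to-2,
\end{equation}
where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$. From now on, $M$ is any deterministic sequence of symmetric matrices satisfying \eqref{eq:spectrum}, and $N$ is large. The constants $c,C>0$ depend only on $\alpha$ and $\theta$. All $o(1)$ terms are uniform in the initializations and times considered.
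\end{remark}

\subsection{Outline and ideas of the proof}

For any real $z$, the Langevin dynamics is the radial projection of the solution of
\begin{equation}\label{eq:lift}
dY_t=(M-z)Y_t\,dt+\sqrt{\tfrac{2}{\beta N}}\;|Y_t|\,dW_t ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^N$. In Section~\ref{sec:prelim} we choose $z>\lambda_1$ so that the quadratic form $Q(y)=\langle y,(z-M)^{-1}y\rangle$ is a martingale along \eqref{eq:lift}. If two solutions share their noise, then $\E Q(Y_t-Y_t')$ is nonincreasing.

\subsubsection{Fast symmetric mixing for $\alpha>1$}
Here $z-\lambda_1=O(1/N)$. Over a time of order $\log N$, the first coordinate of $Y-Y'$ hardly moves and the other coordinates relax. Since only directions matter, we can rescale two initial points in the same hemisphere so that their first coordinates agree. If the points are not too close to the equator, their distance on the sphere then shrinks by a factor $N^{-1/2+o(1)}$. Two such rounds bring them within distance $o(1)$, and one more unit of time turns this into closeness in total variation. The same estimate with $Y'=0$ carries the process away from the equator. This is Section~\ref{sec:sym}.

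\subsubsection{Slow mixing and its rate for $\alpha>1$}
Sections~\ref{sec:slow} and~\ref{sec:rate} show that $1/\tmix$ equals the Gibbs mass of a thin band around the equator, up to a polynomial factor. One direction uses a test function. The other uses repeated attempts to reach the equator, an idea taken from \cite{GGY}. The mass is computed in Appendix~\ref{app}.

\subsubsection{Fast mixing for $\alpha<1$}
Here $Q$ is comparable to $|\cdot|^2$, and the identity for $\E Q(Y_t-Y_t')$ forces the angle between $Y_t$ and $Y_t'$ to decay exponentially. This is Section~\ref{sec:high}.

\medskip
Several ingredients are classical. Without noise, \eqref{eq:lift} is the power method in continuous time. Projecting a homogeneous SDE onto the sphere goes back at least to Khasminskii \cite{Kh}. A scalar integrating factor is used to linearize the mean field dynamics in \cite{BDG,CD}. Our $z$ is the saddle point of the spherical model \cite{BK,KTJ}. What we add is the coupling of the lifted processes and its analysis through $Q$.

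\section{Preliminary computations}\label{sec:prelim}

\subsection{The dynamics on the sphere}

The generator of \eqref{eq:langevin} is $\cL=\beta^{-1}\Delta_\Sp+\langle\nabla_\Sp H,\nabla_\Sp\,\cdot\,\rangle$. We have $\Delta_\Sp x_1=-(1-\frac1N)x_1$ and $\nabla_\Sp x_1=e_1-x_1x/N$. Hence, for smooth $\varphi:\R\to\R$,
\begin{equation}\label{eq:gen}
\cL[\varphi(x_1)]=b(x)\,x_1\varphi'(x_1)+\beta^{-1}\big(1-m(x)^2\big)\varphi''(x_1),
\end{equation}
where $b(x)=\lambda_1-\frac1N\langle x,Mx\rangle-\beta^{-1}(1-\frac1N)$. All we need about $b$ is that $|b|\le C$.

The next lemma is a standard smoothing estimate, valid at every temperature.

\begin{lemma}\label{lem:smooth}
There is a constant $C_0$ such that $\dtv(P^1_x,P^1_{x'})\le C_0|x-x'|$ for all $x,x'\in\SN$.
\end{lemma}

\begin{proof}
The reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} states that if $\beta^{-1}\mathrm{Ric}-\nabla^2_\Sp H\succeq-K$ with $K>0$, then the semigroup $P^t=e^{t\cL}$ satisfies
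\[
\frac{1-e^{-2Kt}}{\beta K}\,|\nabla_\Sp P^tf|^2\le P^t(f^2)-(P^tf)^2
\]
for all smooth $f$. For a unit tangent vector $u$ at $x$ we have $\nabla^2_\Sp H(u,u)=\langle u,Mu\rangle-\frac1N\langle x,Mx\rangle$. As $\mathrm{Ric}\succeq0$, we may take $K=\lambda_1-\lambda_N\le C$. Thus $|\nabla_\Sp P^1f|\le C$ whenever $|f|\le1$. The lemma follows, because geodesic distance on $\SN$ is at most twice Euclidean distance.
\end{proof}

\subsection{The lift}

The coefficients of \eqref{eq:lift} are globally Lipschitz. The equation therefore has a unique strong solution from every $y\in\R^N$, with all moments finite. The solution from $y=0$ is identically zero.

\begin{lemma}\label{lem:lift}
If $Y_0\ne0$, then $Y_t$ never vanishes, and $X_t=\sqrt N\,Y_t/|Y_t|$ is the Langevin dynamics.
\end{lemma}

\begin{proof}
By It\^o's formula, $\log|Y_t|$ has bounded drift and volatility, so it stays finite. Given a smooth $f$ on $\SN$, put $F(y)=f(\sqrt N y/|y|)$. The generator of $Y$ maps $F$ to
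\[
\frac{|y|^2}{\beta N}\Delta F(y)+\langle(M-z)y,\nabla F(y)\rangle ,
\]
which is again homogeneous of degree zero. On $\SN$ we have $\Delta F=\Delta_\Sp f$ and $\nabla F=\nabla_\Sp f\perp y$, so there this function equals $\cL f$. Hence $X$ solves the martingale problem for $\cL$.
\end{proof}

The function $S_N(w)=\frac1N\sum_i(w-\lambda_i)^{-1}$ decreases from $\infty$ to $0$ on $(\lambda_1,\infty)$. We let $z>\lambda_1$ be the solution of
\begin{equation}\label{eq:z}
\frac1{\beta N}\sum_{i=1}^N\frac1{z-\lambda_i}=1,\qquad\text{and set}\qquad
\kappa=z-\lambda_1,\qquad \rho=\frac1{\beta N}\sum_{i\ge2}\frac1{z-\lambda_i}.
\end{equation}
Since $S_N(z)\le1/\kappa$, we have $\kappa\le1/\beta$. By \eqref{eq:spectrum}, it follows that $c\le z-\lambda_i\le C$ for all $i\ge2$. The phase transition appears in the size of $\kappa$.

\begin{lemma}\label{lem:z}
If $\alpha<1$, then $\kappa\to\beta+\beta^{-1}-\theta-\theta^{-1}>0$. If $\alpha>1$, then $\rho\le1-c$ and $\kappa\le C/N$.
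\end{lemma}

\begin{proof}
The Stieltjes transform $S(w)=\int(w-\lambda)^{-1}\mu_{\rm sc}(d\lambda)$ satisfies
\begin{equation}\label{eq:stieltjes}
S(r+r^{-1})=r^{-1}\qquad\text{for }r\ge1 .
\end{equation}
Suppose $\alpha<1$. Then $\beta^{-1}>\theta$, so the solution $\beta+\beta^{-1}$ of $S(w)=\beta$ lies in $(\theta+\theta^{-1},\infty)$. On this interval $S_N\to S$ pointwise and $S$ is strictly decreasing. Hence $z\to\beta+\beta^{-1}$.

Suppose $\alpha>1$. Then
\[
\rho\le\frac1{\beta N}\sum_{i\ge2}\frac1{\lambda_1-\lambda_i}\longrightarrow\frac{S(\theta+\theta^{-1})}{\beta}=\frac1\alpha<1,
\]
and \eqref{eq:z} gives $\kappa=1/(\beta N(1-\rho))$.
\end{proof}

\subsection{The second moment identity}

Throughout, $Y$ and $Y'$ are solutions of \eqref{eq:lift} from deterministic points $y$ and $y'$, driven by the same $W$. The coordinates of $D=Y-Y'$ satisfy
\[
dD_{i,t}=-(z-\lambda_i)D_{i,t}\,dt+\sqrt{\tfrac2{\beta N}}\,\big(|Y_t|-|Y'_t|\big)\,dW_{i,t}.
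\]
By It\^o's formula,
\begin{equation}\label{eq:coord}
\frac{d}{dt}\,\frac{\E D_{i,t}^2}{z-\lambda_i}=-2\,\E D_{i,t}^2+\frac{2}{\beta N(z-\lambda_i)}\,\E\big(|Y_t|-|Y_t'|\big)^2 .
\end{equation}
Define
\[
Q(y)=\sum_{i=1}^N\frac{y_i^2}{z-\lambda_i},\qquad \Psi_t=|D_t|^2-\big(|Y_t|-|Y_t'|\big)^2\ge0 .
\]
Summing \eqref{eq:coord} over $i$ and using \eqref{eq:z}, we obtain
\begin{equation}\label{eq:key}
\frac d{dt}\,\E Q(D_t)=-2\,\E\Psi_t\le0 .
\end{equation}
If $y'=0$, then $\Psi\equiv0$, so $\E Q(Y_t)=Q(y)$ for every $y$. By the Markov property, $Q(Y_t)$ is a martingale.

\section{Fast mixing from symmetric initializations at low temperatures}\label{sec:sym}

We assume $\alpha>1$ in Sections~\ref{sec:sym}--\ref{sec:rate}.

\begin{lemma}\label{lem:moments}
There is a constant $c_0>0$ such that, with $T=c_0^{-1}\log N$, for all $y,y'\in\R^N$,
\begin{align}
\E|Y_t-Y_t'|^2&\le C\Big((y_1-y_1')^2+\frac{|y-y'|^2}N\Big)&&\text{if }t\ge T,\label{eq:diff}\\
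\E(Y_{1,t}-1)^2&\le C\,\frac{t+|y|^2}{N}&&\text{if }y_1=1\text{ and }t\ge0.\label{eq:first}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:key} and the bound $\kappa\le C/N$,
\begin{equation}\label{eq:A}
\E D_{1,t}^2\le\kappa\,\E Q(D_t)\le\kappa\,Q(D_0)\le(y_1-y_1')^2+\frac CN|y-y'|^2=:A .
\end{equation}
Let $q(t)=\sum_{i\ge2}\E D_{i,t}^2/(z-\lambda_i)$. This is within constant factors of $\sum_{i\ge2}\E D_{i,t}^2$. Sum \eqref{eq:coord} over $i\ge2$, and use $(|Y_t|-|Y_t'|)^2\le|D_t|^2$ and $\rho\le1-c$. For some constant $c_0>0$, we get
\[
q'(t)\le-2(1-\rho)\sum_{i\ge2}\E D_{i,t}^2+2\rho\,\E D_{1,t}^2\le-c_0\,q(t)+2A .
\]
Thus $q(t)\le q(0)/N+2A/c_0$ for $t\ge T$. Together with \eqref{eq:A}, this proves \eqref{eq:diff}.

Now let $y_1=1$. Then $\E Y_{1,t}=e^{-\kappa t}\ge1-Ct/N$, while \eqref{eq:A} with $y'=0$ gives $\E Y_{1,t}^2\le1+C|y|^2/N$. Expanding the square proves \eqref{eq:first}.
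\end{proof}

We next transfer these bounds to the sphere. Let $\ell=\log\log\log N$; any sequence that diverges slowly enough would serve. Define the caps
\[
\cC_\pm=\{x\in\SN:\pm m(x)\ge1/\ell\}.
\]

\begin{lemma}\label{lem:caps}
\begin{enumerate}
\item[(a)] If $x_1\ge\ell$ and $t\in[T,2T]$, then $P_x^t(\cC_+)=1-o(1)$.
\item[(b)] For every $x\in\SN$, we have $P_x^{2T}(\cC_+\cup\cC_-)=1-o(1)$.
\item[(c)] The dynamics from any $x,x'\in\cC_+$ can be coupled so that, with probability $1-o(1)$,
\[
X_T,X_T'\in\cC_+\qquad\text{and}\qquad|X_T-X_T'|\le\frac{8\ell^3}{\sqrt N}\,|x-x'| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start the lift at $y=x/x_1$, so that $y_1=1$ and $|y|^2\le N/\ell^2$. Then \eqref{eq:first} gives $\E(Y_{1,t}-1)^2=o(1)$, and \eqref{eq:diff} with $y'=0$ gives $\E|Y_t|^2\le C$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
Y_{1,t}\ge1/2\qquad\text{and}\qquad|Y_t|\le\ell/2 .
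\end{equation}
On this event, $m(X_t)=Y_{1,t}/|Y_t|\ge1/\ell$.

(b) Let $\tau=\inf\{t\ge0:|X_{1,t}|\ge\ell\}$ and $K=\beta(1+\sup|b|)\le C$. Where $|x_1|\le\ell$ we have $m^2\le1/2$, so \eqref{eq:gen} gives
\[
\cL e^{Kx_1^2}\ge\big(2Kx_1^2(b+K/\beta)+K/\beta\big)e^{Kx_1^2}\ge1 .
\]
By Dynkin's formula, $\E\tau\le e^{K\ell^2}=o(\log N)$. Hence $\tau\le T$ with probability $1-o(1)$. On this event, use the strong Markov property at $\tau$ and apply (a), or its mirror image, with $t=2T-\tau$.

(c) Start the two lifts at $y=x/x_1$ and $y'=x'/x_1'$. Since $x_1,x_1'\ge\sqrt N/\ell$,
\[
|y-y'|\le\frac{|x-x'|}{x_1}+\frac{|x'|\,|x_1-x_1'|}{x_1x_1'}\le\frac{2\ell^2}{\sqrt N}\,|x-x'| .
\]
As $\sqrt N/\ell\ge\ell$, both lifts satisfy \eqref{eq:good} at time $T$ with probability $1-o(1)$. Moreover $y_1=y_1'$, so \eqref{eq:diff} and Markov's inequality give $|D_T|\le\ell|y-y'|/\sqrt N$ with probability $1-o(1)$. On these events $X_T,X_T'\in\cC_+$, and
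\[
|X_T-X_T'|\le\frac{2\sqrt N\,|D_T|}{|Y_T|}\le4\ell\,|y-y'|\le\frac{8\ell^3}{\sqrt N}\,|x-x'| . \qedhere
\]
\end{proof}

\begin{proof}[Proof that $\tsym=\Theta(\log N)$ in Theorem~\ref{thm:main}(2)]
Let $x,x'\in\cC_+$. Applying Lemma~\ref{lem:caps}(c) twice gives a coupling in which $|X_{2T}-X'_{2T}|\le128\ell^6/\sqrt N$ with probability $1-o(1)$. By Lemma~\ref{lem:smooth},
\[
\dtv(P_x^{2T+1},P_{x'}^{2T+1})\le\E\min\{1,C_0|X_{2T}-X_{2T}'|\}=o(1).
\]
The same holds on $\cC_-$ by reflection. So, for every $x\in\cC_\pm$, the law $P_x^{2T+1}$ is within $o(1)$ of $\nu_\pm:=P^{2T+1}_{\pm\sqrt Ne_1}$.

Let $\mu$ be symmetric. By Lemma~\ref{lem:caps}(b) and symmetry, $P_\mu^{2T}$ gives mass $\frac12-o(1)$ to each cap. Hence $P_\mu^{4T+1}$ is within $o(1)$ of $\frac12(\nu_++\nu_-)$. This applies in particular to the stationary measure $\mu=\pi$. The triangle inequality now gives
\begin{equation}\label{eq:symmix}
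\sup_{\mu\text{ symmetric}}\dtv(P_\mu^{t_*},\pi)=o(1),\qquad\text{where }t_*=4T+1=O(\log N).
\end{equation}

For the lower bound, start from a point with $x_1=0$, which is a symmetric initialization. By \eqref{eq:gen} we have $\cL x_1^2\le C(1+x_1^2)$, so $\E X_{1,t}^2\le e^{Ct}$. Thus $P_x^t(\cC_+\cup\cC_-)\le\ell^2e^{Ct}/N=o(1)$ for $t\le(\log N)/(2C)$. On the other hand, $\pi(\cC_+\cup\cC_-)=1-o(1)$ by Lemma~\ref{lem:caps}(b) and stationarity.
\end{proof}

\section{Slow mixing from the worst initialization at low temperatures}\label{sec:slow}

We need one equilibrium estimate, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:barrier}
Fix $\delta>0$. Uniformly in $\varepsilon\in[\delta/\sqrt N,1]$,
\[
-\frac1N\log\pi(|m|\le\varepsilon)=\Delta_{\alpha,\theta}+O(\varepsilon^2)+o(1).
\]
\end{lemma}

Take $\delta=1/(8C_0)$, with $C_0$ from Lemma~\ref{lem:smooth}, and set
\begin{equation}\label{eq:p}
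\cB=\{x\in\SN:|x_1|\le\delta\},\qquad p=\pi(\cB)=e^{-\Delta_{\alpha,\theta}N+o(N)} .
\end{equation}

\begin{proposition}\label{prop:lower}
We have $\tmix\ge c/p$.
\end{proposition}

\begin{proof}
Fix a smooth odd function $\varphi:\R\to[-1,1]$ that equals $1$ on $[\delta,\infty)$, and let $f(x)=\varphi(x_1)$. Then $\int f\,d\pi=0$, and $|\cL f|\le C\mathbf 1_\cB$ by \eqref{eq:gen}. Start the dynamics from $\pi^+=\pi(\,\cdot\mid x_1>0)$. Since $\pi^+\le2\pi$, we have $P^s_{\pi^+}(\cB)\le2p$ for all $s\ge0$. Therefore
\[
2\,\dtv(P^t_{\pi^+},\pi)\ge\E f(X_t)=\E f(X_0)+\int_0^t\E\,\cL f(X_s)\,ds\ge1-Cp(1+t).
\]
As $p\to0$, the right side exceeds $1/2$ for all $t\le c/p$.
\end{proof}

\section{The exact exponential rate}\label{sec:rate}

\begin{proposition}\label{prop:upper}
We have $\tmix\le C(N\log N)/p$.
\end{proposition}

\begin{proof}
Recall that $\bar d(t)=\sup_{\mu,\nu}\dtv(P^t_\mu,P^t_\nu)$ satisfies $\bar d(s+t)\le\bar d(s)\bar d(t)$. Indeed, the Jordan decomposition writes $P^s_\mu-P^s_\nu$ as $\dtv(P^s_\mu,P^s_\nu)$ times a difference of two probability measures. Those two measures are symmetric if $\mu$ and $\nu$ are. So the inequality also holds when the supremum is restricted to symmetric pairs. By \eqref{eq:symmix}, it follows that $\dtv(P_\mu^{kt_*},\pi)\le2^{-k}$ for all symmetric $\mu$ and all integers $k\ge1$.

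Let $k=\lceil\log_2(2/p)\rceil=O(N)$ and $\mu_x=\frac12(\delta_x+\delta_{\bar x})$. Since $\cB$ is invariant under the reflection, every $x\in\SN$ satisfies
\[
P_x^{kt_*}(\cB)=P_{\mu_x}^{kt_*}(\cB)\ge p-2^{-k}\ge p/2 .
\]
If $x\in\cB$, then $|x-\bar x|\le2\delta$. In that case, Lemma~\ref{lem:smooth} and \eqref{eq:symmix} give
\[
\dtv(P_x^{t_*},\pi)\le\tfrac12\dtv(P_x^{t_*},P_{\bar x}^{t_*})+\dtv(P_{\mu_x}^{t_*},\pi)\le C_0\delta+o(1)\le\tfrac14 .
\]
Combine the last two displays using the Markov property. For every $x\in\SN$, we find that $P_x^{(k+1)t_*}\ge\frac p2\nu_x$ for some probability measure $\nu_x$ within distance $1/4$ of $\pi$. Any two of the $\nu_x$ are within distance $1/2$, so $\bar d((k+1)t_*)\le1-p/4$. Hence $\bar d\le e^{-2}<1/4$ at time $\lceil8/p\rceil(k+1)t_*$.
\end{proof}

Propositions~\ref{prop:lower} and~\ref{prop:upper}, together with \eqref{eq:p}, prove Theorem~\ref{thm:rate}. They also complete the proof of Theorem~\ref{thm:main}(2).

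\section{Fast mixing at high temperatures}\label{sec:high}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By Lemma~\ref{lem:z}, it suffices to show that $\tmix=\frac1{2\kappa}\log N+O(1)$. Now $\kappa\ge c$, and
\begin{equation}\label{eq:comparable}
c|y|^2\le Q(y)\le\kappa^{-1}|y|^2\qquad\text{for all }y\in\R^N .
\end{equation}

\emph{Upper bound.} Given $x,x'\in\SN$, start the lifts at the unit vectors $x/\sqrt N$ and $x'/\sqrt N$. The analogue of $\Psi_t$ for the form $Q$ is
\[
\Phi_t=Q(D_t)-Q(Y_t)-Q(Y_t')+2\sqrt{Q(Y_t)Q(Y_t')} .
\]
Expanding the squares shows that
\[
\Psi_t=\min_{a>0}|aY_t-a^{-1}Y_t'|^2,\qquad\Phi_t=\min_{a>0}Q(aY_t-a^{-1}Y_t').
\]
So \eqref{eq:comparable} gives $c\Psi_t\le\Phi_t\le\kappa^{-1}\Psi_t$.

The processes $Q(Y_t)$ and $Q(Y_t')$ are martingales. By Cauchy--Schwarz, their geometric mean is a supermartingale. Hence \eqref{eq:key} yields, for all $s\le t$,
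\[
\E\Phi_t-\E\Phi_s\le-2\int_s^t\E\Psi_u\,du\le-2\kappa\int_s^t\E\Phi_u\,du .
\]
Since $t\mapsto\E\Phi_t$ is continuous, this implies $\E\Phi_t\le e^{-2\kappa t}\Phi_0$. Thus $\E\Psi_t\le Ce^{-2\kappa t}$.

To return to the sphere, we check that the lifts do not become small. By \eqref{eq:comparable}, the quadratic variation of $Q(Y_t)$ grows at rate
\[
\frac8{\beta N}|Y_t|^2\,|(z-M)^{-1}Y_t|^2\le\frac CN\,Q(Y_t)^2 .
\]
By It\^o's formula, $e^{-Ct/N}/Q(Y_t)$ is then a positive local supermartingale, hence a supermartingale. So $\E|Y_t|^{-2}\le C$ for $t\le N$, and likewise for $Y'$. Since $\Psi_t=\frac1N|Y_t||Y_t'|\,|X_t-X_t'|^2$, Cauchy--Schwarz gives
\[
\E|X_t-X_t'|\le\sqrt N\,(\E\Psi_t)^{1/2}\Big(\E\frac1{|Y_t||Y_t'|}\Big)^{1/2}\le C\sqrt N\,e^{-\kappa t}\qquad\text{for }t\le N.
\]
Apply Lemma~\ref{lem:smooth} and average over $x'\sim\pi$. We get $\dtv(P_x^{t+1},\pi)\le C\sqrt Ne^{-\kappa t}$, so $\tmix\le\frac1{2\kappa}\log N+C$.

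\emph{Lower bound.} Start the lift at $e_1$. Then
\[
Y_{1,t}=e^{-\kappa t}+\sqrt{\tfrac2{\beta N}}\int_0^te^{-\kappa(t-s)}|Y_s|\,dW_{1,s}.
\]
Since $\E|Y_s|^2\le C\,\E Q(Y_s)\le C$, the variance of $Y_{1,t}$ is at most $C/N$. By Chebyshev's inequality, $\p(X_{1,t}\le0)\le Ce^{2\kappa t}/N$. As $\pi(x_1\le0)=1/2$, this gives $\tmix\ge\frac1{2\kappa}\log N-C$.
\end{proof}

\appendix

\section{The deferred equilibrium estimate}\label{app}

For a symmetric $n\times n$ matrix $A$ with eigenvalues $a_1\ge\dots\ge a_n$, and for $w>a_1$, let
\[
Z(A)=\int_{\mathbf S_n}e^{\beta\langle x,Ax\rangle/2}\,dx,\qquad g_A(w)=\beta w-1-\frac1n\sum_{i=1}^n\log\big(\beta(w-a_i)\big).
\]
The following formula is classical \cite{BK,KTJ}. We include a proof by Gaussian tilting, the method used in \cite{GM}.

\begin{lemma}\label{lem:Z}
If $\|A\|\le C$, then $\frac1n\log Z(A)=\frac12\min g_A+o(1)$ as $n\to\infty$.
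\end{lemma}

\begin{proof}
Assume that $A$ is diagonal. Let $w$ minimize $g_A$, and put $s_i=1/(\beta(w-a_i))$. The equation $g_A'(w)=0$ reads $\sum_is_i=n$. In particular $w\le a_1+1/\beta$, so $w$ is bounded. Let $\xi\sim\mathcal N(0,\mathrm{diag}(s_i))$ and $\zeta\sim\mathcal N(0,I_n)$.

Fix a small $\eta>0$, and let $\Omega$ be the shell $\{x:|\,|x|^2-n|\le2\eta n\}$. At a point $x\in\Omega$, the density of $\xi$ divided by that of $\zeta$ equals
\[
\exp\Big(-\frac n2g_A(w)+\frac\beta2\langle\hat x,A\hat x\rangle+O(\eta n)\Big),\qquad\text{where }\hat x=\sqrt n\,\frac x{|x|}.
\]
The direction of $\zeta$ is uniform and independent of $|\zeta|$, so
\[
\p(\xi\in\Omega)=\p(\zeta\in\Omega)\,Z(A)\,e^{-ng_A(w)/2+O(\eta n)} .
\]
We have $\p(\zeta\in\Omega)\to1$. As $\eta$ is arbitrary, it remains to show that $\p(\xi\in\Omega)=e^{-o(n)}$.

At most $\sqrt n$ indices have $s_i>\sqrt n$. With probability at least $c_\eta^{\sqrt n}$, for some $c_\eta>0$, all of these satisfy $|\xi_i^2-s_i|\le\eta s_i$. The sum of $\xi_i^2$ over the other indices has variance at most $2n^{3/2}$, so it is within $\eta n$ of its mean with probability $1-o(1)$. These two events are independent, and together they imply $\xi\in\Omega$.
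\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $M_\perp=\mathrm{diag}(\lambda_2,\dots,\lambda_N)$, and let $\omega\in\mathbf S_{N-1}$ be the radial projection of $(x_2,\dots,x_N)$. Then $H(x)=\frac12\langle\omega,M_\perp\omega\rangle+O(1+x_1^2)$. Under the uniform measure on $\SN$, the vector $\omega$ is uniform and independent of $x_1$. Also $x_1$ converges in law to a standard Gaussian, so the uniform measure of $\{|m|\le\varepsilon\}\supseteq\{|x_1|\le\delta\}$ is bounded below. Consequently
\begin{equation}\label{eq:ratio}
\pi(|m|\le\varepsilon)=e^{O(1+\varepsilon^2N)}\,Z(M_\perp)/Z(M).
\end{equation}

For $w\ge2$, let $g(w)=\beta w-1-\int\log(\beta(w-\lambda))\,\mu_{\rm sc}(d\lambda)$. Take $A=M$ or $A=M_\perp$, and let $a_*$ be the limit of its top eigenvalue. We claim that $\min g_A\to\min_{w\ge a_*}g(w)$. Indeed, $g_A'\le\beta$ and $g'\le\beta$, so for large $N$ restricting to $w\ge a_*+\eta$ changes either minimum by at most $2\beta\eta$. On that half-line $g_A\to g$ uniformly, by \eqref{eq:spectrum} and because the functions $\lambda\mapsto\log(w-\lambda)$ are uniformly Lipschitz on $(-\infty,a_*+\eta/2]$. Letting $\eta\to0$ proves the claim. By Lemma~\ref{lem:Z},
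\begin{equation}\label{eq:limit}
\frac1N\log\frac{Z(M)}{Z(M_\perp)}\longrightarrow\frac12\Big(\min_{w\ge\theta+\theta^{-1}}g(w)-\min_{w\ge2}g(w)\Big).
\end{equation}

By \eqref{eq:stieltjes}, we have $\frac d{dr}g(r+r^{-1})=(\beta-r^{-1})(1-r^{-2})$ for $r>1$. So the second minimum in \eqref{eq:limit} is attained at $r=\max\{1,1/\beta\}$. Since $\theta$ exceeds this value, the first is attained at $r=\theta$. The limit \eqref{eq:limit} is therefore the integral \eqref{eq:Delta}, whose integrand is positive. With \eqref{eq:ratio}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBP} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

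\bibitem{BCR} A.~S.~Bandeira, Y.~Chen and A.~R\"odder. Mixing of symmetry-aware Markov chains. arXiv:2612.35953, 2026.

\bibitem{BDG} G.~Ben Arous, A.~Dembo and A.~Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields} 120 (2001).

\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227 (2011).

\bibitem{BK} T.~H.~Berlin and M.~Kac. The spherical model of a ferromagnet. \emph{Phys. Rev.} 86 (1952).

\bibitem{CDF} M.~Capitaine, C.~Donati-Martin and D.~F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. \emph{Ann. Probab.} 37 (2009).

\bibitem{CGS} Y.~Chen, G.~Giapitzakis and Y.~Shen. Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526, 2026.

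\bibitem{CD} L.~F.~Cugliandolo and D.~S.~Dean. Full dynamical solution for a spherical spin-glass model. \emph{J. Phys. A} 28 (1995).

\bibitem{GGY} R.~Gheissari, C.~Grant and T.~Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.

\bibitem{GM} A.~Guionnet and M.~Ma\"{\i}da. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222 (2005).

\bibitem{Kh} R.~Z.~Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. \emph{Theory Probab. Appl.} 12 (1967).

\bibitem{KTJ} J.~M.~Kosterlitz, D.~J.~Thouless and R.~C.~Jones. Spherical model of a spin-glass. \emph{Phys. Rev. Lett.} 36 (1976).

\bibitem{LLP} D.~A.~Levin, M.~J.~Luczak and Y.~Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields} 146 (2010).

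\bibitem{LSS} T.~Liang, S.~Sen and P.~Sur. High-dimensional asymptotics of Langevin dynamics in spiked matrix models. \emph{Inf. Inference} 12 (2023).

\bibitem{PS} V.~Paliy and Y.~Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

\end{thebibliography}

\end{document}
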